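\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Finding a nearby positive-real system:\\ the limits of polynomial-time error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gillis and Sharma observed that their algorithm for the nearest positive-real (PR) system works well on almost passive inputs, and asked for error bounds that explain this. We study which worst-case bounds a polynomial-time algorithm can have for a system with $n$ states, of norm at most one, within distance $\varepsilon$ of the strict port-Hamiltonian (PH) systems. The number of ports is part of the input. For standard systems, we show that a diagonal shift achieves an error of order $\varepsilon^{1/(n+1)}$ and that, unless P${}={}$NP, no polynomial-time algorithm achieves the exponent $n^{\beta-1}$ for any fixed $\beta>0$. When the matrix $E$ of a descriptor system may be perturbed too, it is NP-hard even to decide whether the distance is zero: there is an absolute constant $c>0$ such that it is NP-hard to distinguish limits of strict PH systems from systems at relative Frobenius distance at least $c$ from every PR system.
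\end{abstract}

\section{Introduction}

A real linear system with $n$ states and $m$ ports,
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
is denoted by $\Sigma=(E,A,B,C,D)$, and is called standard if $E=I_n$. Models of passive devices often lose positive realness through small errors. The nearest positive-real (PR) system problem asks for the smallest correction, in the Frobenius norm, that restores it. For standard systems $E$ stays fixed. For general systems all five matrices may change.

Gillis and Sharma~\cite{GS} attack this problem by a gradient method on the set of port-Hamiltonian (PH) systems, initialized with a relaxed linear matrix inequality (LMI). They report that, for inputs close to a PH system, the method returns a system at least as close to the input~\cite[Section~6.5]{GS}. They ask for error bounds to support this observation~\cite[Section~7]{GS}. In~\cite[Section~4.2.2]{GS22} they ask again for a relaxation that provably recovers a nearby passive system from an almost passive one.

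Several other methods are now available. Fazzi, Guglielmi and Lubich~\cite{FGL} compute locally optimal corrections by optimizing Hamiltonian eigenvalues. Mehrmann and Van Dooren~\cite{MV} obtain a suboptimal correction by shifting $A$ and $D$. We know of no worst-case bound on the error of these methods in terms of the true distance. On the side of lower bounds, static output feedback stabilization~\cite{ACNT,Lof} and scalar $H_\infty$ model reduction~\cite{GH} were recently proved NP-hard. Hardness of finding an optimal correction, or of approximating it within a factor, would not answer the question above. It would still allow, for instance, an error $\sqrt\varepsilon$ on inputs at distance $\varepsilon$.

In this paper, we prove the following.
\begin{itemize}
\item For standard systems, the best exponent $\alpha$ for which an error of order $\varepsilon^\alpha$ can be guaranteed in polynomial time is $n^{-1+o(1)}$, unless P${}={}$NP. The shift of~\cite{MV} attains $1/(n+1)$ (Theorem~\ref{upper}). Attaining $n^{\beta-1}$ is NP-hard for every fixed $\beta>0$, even on asymptotically stable inputs (Theorem~\ref{lower}).
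\item For general systems, it is NP-hard to distinguish distance zero from a constant relative distance (Theorem~\ref{general}). Unless P${}={}$NP, no exponent $1/\mathrm{poly}(n)$ is attainable, even on asymptotically stable, controllable and observable inputs with invertible $E$ (Corollary~\ref{regular}).
\end{itemize}
The lower bounds hold although the input is promised to be near a strict PH system and the output may be any PR system. They use inputs whose number of ports grows with $n$.

Section~\ref{prelim} defines the problem. Section~\ref{key} shows that, for a family of singular systems, distance zero is equivalent to the existence of a large subspace on which a given pencil is passive. Section~\ref{sat} encodes satisfiability in this subspace problem. Section~\ref{bounds} derives the bounds for general and standard systems.

\section{Notation, preliminaries and problem definition}\label{prelim}

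We write $|x|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. A contraction is a matrix of spectral norm at most one. Constants in $O(\cdot)$ are absolute unless stated otherwise, and for matrices $O(\cdot)$ refers to the spectral norm. Inputs of algorithms are rational and written in binary.

\subsection{Positive real systems}

We use the sets of~\cite{GS}. The system~\eqref{sys} is regular if $\det(sE-A)\not\equiv0$, and then its transfer function is $G(s)=C(sE-A)^{-1}B+D$. The set $\mathbb S$ of PR systems consists of the regular systems for which $G$ is analytic and $G+G^*\succeq0$ in $\re s>0$. Its subset $\mathbb S_e$ consists of the regular, asymptotically stable systems of index at most one with $D+D^T\succ0$ and with $G+G^*\succ0$ on the imaginary axis, infinity included. By~\cite[Theorem~6]{GS}, $\mathbb S_e$ is the set of strict PH systems, and a standard system belongs to it if and only if
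\begin{equation}\label{kyp}
\diag(X,I)\,\mathcal M+\mathcal M^T\diag(X,I)\succ0\ \text{ for some }X\succ0,
\quad\text{where }\mathcal M=\mat{-A&-B\\C&D}.
\end{equation}

We need two classical facts~\cite{AV}. First, a real rational PR function equals $G_1(s)+sG_\infty$, where $G_1$ is proper and PR and $G_\infty=G_\infty^T\succeq0$. Second, a minimal standard realization of a proper PR function has a matrix $X\succ0$ with $x^TX(Ax+Bu)\le u^T(Cx+Du)$ for all $x,u$.

\subsection{Error bounds}

Let $\|\Sigma\|$ be the Frobenius norm of the quintuple, and let $d(\Sigma)\le d_e(\Sigma)$ be its distances to $\mathbb S$ and $\mathbb S_e$. In the standard problem we omit $E=I$ from the norm, and $d^s(\Sigma)\le d_e^s(\Sigma)$ denote the distances to the standard systems in these sets. Multiplying all five matrices, or $A,B,C,D$ in the standard problem, by a positive number preserves both sets and scales the distances by that number.

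\begin{definition}
A \emph{passivation algorithm} takes a system with $\|\Sigma\|\le1$ and a number $\varepsilon\in(0,1)$, and returns a system $\tilde\Sigma\in\mathbb S$ of the same size. It has \emph{exponent} $\alpha(n)$ if, for some fixed $k$,
\[
d_e(\Sigma)\le\varepsilon\quad\Longrightarrow\quad
\|\tilde\Sigma-\Sigma\|\le2^{(n+m)^k}\varepsilon^{\alpha(n)}.
\]
In the standard problem both systems are standard and $d_e^s$ replaces $d_e$.
\end{definition}

Supplying $\varepsilon$ and allowing an exponential prefactor only make the lower bounds stronger.

\subsection{Two tools}

A \emph{3CNF-5 formula} has $\nu$ variables and $5\nu/3$ clauses. Each clause involves three distinct variables, and each variable occurs in five clauses. By Feige's form of the PCP theorem~\cite[Section~2.1]{Fei}, there is $\gamma>0$ such that it is NP-hard to distinguish satisfiable formulas from \emph{$\gamma$-unsatisfiable} ones, in which every assignment violates at least a fraction $\gamma$ of the clauses. By taking disjoint copies, we may assume that $\nu$ exceeds any fixed constant.

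Selberg's theorem implies that $SL_2(\Z)$ has property $(\tau)$ with respect to its congruence subgroups~\cite[Section~4.4]{Lub}. Explicitly, let
$g_1=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and
$g_2=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$.
There is a constant $c_0$ such that, for every $q\ge2$, every finite-dimensional orthogonal representation $\pi$ of $SL_2(\Z/q\Z)$ and every vector $x$ with group average $\bar x$,
\begin{equation}\label{selberg}
|x-\bar x|^2\le c_0\big(|\pi(g_1)x-x|^2+|\pi(g_2)x-x|^2\big).
\end{equation}

\section{Key results for limits of positive real systems}\label{key}

In this section, we determine when a system with a block of zero equations is a limit of PR systems; see Theorem~\ref{closure}. The lemmas leading to it are quantitative, as the lower bounds require.

A PR system may have unstable hidden modes or a high index, and then it need not be PH~\cite{CGH}. We therefore begin with a certificate that exists for all PR systems. It adapts two known ideas: describing storage by a subspace~\cite{SM}, and letting the multiplier depend on the input~\cite{CF}.

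\begin{lemma}\label{storage}
For every $\Sigma\in\mathbb S$ there is a subspace $\mathcal S\subseteq\R^n\times\R^n\times\R^m$ of dimension $n+m$ such that all $(\xi,\lambda,u),(\xi',\lambda',u')\in\mathcal S$ satisfy
\begin{equation}\label{cert}
\lambda^TE\xi'=\lambda'^TE\xi,\qquad \lambda^TE\xi\ge0,\qquad
\lambda^T(A\xi+Bu)\le u^T(C\xi+Du).
\end{equation}
\end{lemma}

\begin{proof}
The statement is invariant under equivalence of the pencil. We may thus assume that $E=\diag(I,N)$ and $A=\diag(A_1,I)$ with $N$ nilpotent, and partition $B,C,\xi,\lambda$ accordingly. Then
\[
G(s)=C_1(sI-A_1)^{-1}B_1+D-\sum_{k\ge0}s^kC_2N^kB_2 .
\]
Hence $C_2N^kB_2=0$ for $k\ge2$, the matrix $G_\infty=-C_2NB_2$ is symmetric positive semidefinite, and $(I,A_1,B_1,C_1,D_1)$ is PR, where $D_1=D-C_2B_2$.

Let $\mathcal R$ be the reachable subspace of $(A_1,B_1)$. Its quotient by its unobservable part carries a minimal realization. Pulling back the storage function of that realization and extending it to the whole space gives $X\succeq0$ with
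\[
\xi_1^TX(A_1\xi_1+B_1u)\le u^T(C_1\xi_1+D_1u)\qquad(\xi_1\in\mathcal R,\ u\in\R^m).
\]
Let $\mathcal A$ be the sum of the ranges of $N^kB_2$ over $k\ge1$. Define $\mathcal S$ by
\[
\lambda_1=X\xi_1+b_1,\qquad \xi_2=a-B_2u,\qquad \lambda_2=b_2+C_2^Tu,
\]
where $\xi_1\in\mathcal R$, $b_1\in\mathcal R^\perp$, $a\in\mathcal A$, $b_2\in\mathcal A^\perp$ and $u\in\R^m$ are free. Its dimension is $n+m$. Since $N\xi_2'\in\mathcal A$ and $C_2N\mathcal A=0$, we have $\lambda^TE\xi'=\xi_1^TX\xi_1'+u^TG_\infty u'$, which gives the first two conditions. For the third, add
\[
\lambda_1^T(A_1\xi_1+B_1u)\le u^T(C_1\xi_1+D_1u)
\quad\text{and}\quad
\lambda_2^T(\xi_2+B_2u)=u^TC_2(\xi_2+B_2u).\qedhere
\]
\end{proof}

For the rest of this section, fix $E_0,A_0\in\R^{m,m}$ of spectral norm at most $3$. For $1\le r\le m$ and $\ell\ge0$, define
\[
\Sigma_{r,\ell}=\Big(\diag(E_0,0_r,0_\ell),\ \diag(A_0,0_r,I_\ell),\
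\mat{I_m&0&0}^T,\ \mat{I_m&0&0},\ 0\Big).
\]
For $t\ge0$, put $E_t=E_0+tI$, $A_t=A_0-tI$ and $M_t(s)=sE_t-A_t$.

\begin{definition}
A subspace $\mathcal V\subseteq\R^m$ is \emph{$\eta$-passive} if all unit vectors $x,x'\in\mathcal V$ satisfy
\[
|x^T(E_0-E_0^T)x'|\le\eta,\qquad x^TE_0x\ge-\eta,\qquad x^TA_0x\le\eta .
\]
It is \emph{passive} if this holds with $\eta=0$.
\end{definition}

If the columns of $V$ are an orthonormal basis of a passive subspace, then $V^TE_tV$ is symmetric and
\begin{equation}\label{accretive}
V^TE_tV\succeq tI,\qquad V^T\big(M_t(s)+M_t(s)^*\big)V\succeq2tI\quad(\re s\ge0).
\end{equation}
An arbitrarily small perturbation of the zero block can confine the state to this subspace.

\begin{lemma}\label{complete}
If there is a passive subspace of dimension $m-r$, then $d_e(\Sigma_{r,0})=0$.
\end{lemma}

\begin{proof}
Complete $V$ to an orthogonal matrix $[V\ W]$. For $t>0$, keep $B$ and $C$, take $D=tI$, and replace the pencil by
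\[
\mat{M_t(s)&t(s+1)W\\t(s+1)W^T&0}.
\]
Its determinant is $\pm(t(s+1))^{2r}\det(V^TM_t(s)V)$. By~\eqref{accretive}, this polynomial has full degree $m+r$ and no zero in $\re s\ge0$. The transfer function is $V(V^TM_t(s)V)^{-1}V^T+tI$, whose Hermitian part is at least $tI$ there. So the system lies in $\mathbb S_e$, and it tends to $\Sigma_{r,0}$ as $t\to0$.
\end{proof}

Conversely, every nearby PR system yields such a subspace, up to small errors. For a perturbation $\Delta$ of a system, let
\[
\hat\Delta=\mat{\Delta_E&0\\\Delta_A&\Delta_B\\\Delta_C&\Delta_D},
\qquad\text{so that }\|\hat\Delta\|_F=\|\Delta\|.
\]

\begin{lemma}\label{sound}
Let $0<\delta\le1/8$. Suppose that $\Sigma_{r,\ell}+\Delta\in\mathbb S$ and that at most $\rho$ singular values of $\hat\Delta$ exceed $\delta$. Then there is an $O(\sqrt\delta)$-passive subspace of dimension at least $m-r-\rho$.
\end{lemma}

\begin{proof}
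Take the subspace $\mathcal S$ of Lemma~\ref{storage} for the perturbed system. It has dimension $2m+r+\ell$. Let $\mathcal S'$ consist of its elements that have the form
\[
\xi=(x,0,z),\qquad\lambda=(x+8\delta u,\,0,\,z),
\]
and for which $(\xi,u)$ is orthogonal to the right singular vectors of $\hat\Delta$ with singular value above $\delta$. These are at most $m+2r+\ell+\rho$ linear conditions, so $\dim\mathcal S'\ge m-r-\rho$.

On $\mathcal S'$ we have $|\hat\Delta(\xi,u)|\le\delta|(\xi,u)|$ and $|(\lambda,u)|\le2|(\xi,u)|$. The last inequality in~\eqref{cert} therefore gives
\[
x^TA_0x+8\delta\,u^TA_0x+8\delta|u|^2+|z|^2\le2\delta\big(|x|^2+|z|^2+|u|^2\big).
\]
Since $8|u^TA_0x|\le4|u|^2+36|x|^2$, we obtain
\begin{equation}\label{diss}
x^TA_0x+2\delta|u|^2+\tfrac34|z|^2\le38\delta|x|^2 .
\end{equation}
It follows that $|z|=O(|x|)$ and $|u|=O(|x|/\sqrt\delta)$. In particular, $(\xi,\lambda,u)\mapsto x$ is injective on $\mathcal S'$. Let $\mathcal V$ be its image. We have $|\lambda|=O(|x|)$, while $|8\delta u|$ and $|\Delta_E\xi|$ are $O(\sqrt\delta|x|)$. Hence, for any two elements of $\mathcal S'$,
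\[
\lambda^T(E+\Delta_E)\xi'=x^TE_0x'+O(\sqrt\delta)\,|x||x'| .
\]
By~\eqref{cert}, the left side is a symmetric positive semidefinite form. Together with~\eqref{diss}, this shows that $\mathcal V$ is $O(\sqrt\delta)$-passive.
\end{proof}

\begin{theorem}\label{closure}
The following are equivalent: (i) $d(\Sigma_{r,0})=0$; (ii) $d_e(\Sigma_{r,0})=0$; (iii) there is a passive subspace of dimension $m-r$.
\end{theorem}

\begin{proof}
Lemma~\ref{complete} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is clear. For (i)$\Rightarrow$(iii), apply Lemma~\ref{sound} with $\rho=0$, let $\delta\to0$, and use compactness of the Grassmannian.
\end{proof}

\begin{remark}
The closure of $\mathbb S_e$ is larger than the set obtained in~\cite[Section~4]{GS} by allowing a singular $Q$ in the PH form. Every system in that set satisfies the nonstrict LMIs~\cite[(3.1)]{GS} with $X=Q$. For $m=r=1$ and $E_0=A_0=1$, Theorem~\ref{closure} gives $d_e(\Sigma_{1,0})=0$. Yet the LMIs are infeasible, since $D=0$ forces $X_{11}=1$ and then $(A^TX+X^TA)_{11}=2$.
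\end{remark}

\section{Reformulation of satisfiability as a passive subspace problem}\label{sat}

Finding a largest common isotropic subspace of many skew forms is NP-hard~\cite{BCGQS}. Here only three forms are available, and the reduction must tolerate constant errors. We use the two symmetric forms to force a block diagonal structure, and the skew form to impose linear equations on the blocks. To make the equations robust we apply~\eqref{selberg} to matrices under conjugation, as in Harrow's construction of quantum expanders~\cite{Har}.

Consider a 3CNF-5 formula with $\nu$ variables, $\nu$ large. Choose distinct primes $p_1,\dots,p_\nu$ in $(5\nu^2,10\nu^2]$; they exist by the prime number theorem. Let $\Omega_v$ be the projective line over $\mathbb F_{p_v}$, let $\Omega$ be the disjoint union of these lines, and let $N=|\Omega|$. Then $5\nu^3\le N\le11\nu^3$. We define three $N\times N$ matrices.
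\begin{itemize}
\item $S$ and $U$ are the permutation matrices of $g_1:w\mapsto-1/w$ and $g_2:w\mapsto w+1$, acting on each $\Omega_v$. Note that $S=S^T$.
\item $F$ has $\nu^2$ rows for each clause, and its other rows are zero. A row of a clause has three nonzero entries, one in a column of $\Omega_v$ for each variable $v$ of the clause. The entry is $-1$ if $v$ is negated and $+1$ otherwise. No column is used twice, which is possible since $|\Omega_v|\ge5\nu^2$.
\end{itemize}
Let $F_+$ be the entrywise absolute value of $F$. We represent an assignment by the diagonal matrix $H$ equal to $+1$ on $\Omega_v$ if $v$ is true and to $-1$ otherwise. A row of $F_+-FH$ has an entry $2$ for each false literal of its clause, and zeros elsewhere. Its norm is thus $\sqrt{12}$ if the clause is violated, and at most $\sqrt8$ otherwise.

Let $r=4N$ and $m=2r$. With blocks indexed by $0,1,2,3$, define
\[
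\Lambda=\diag(0,I,2I,3I),\quad
T=\mat{0&F&0&0\\-3I&I&I&I\\0&I&S&U\\0&I&U^T&0},\quad
K=\mat{0&F_+&0&0\\-F_+^T&0&0&0\\0&0&0&0\\0&0&0&0},
\]
and, with $\theta=1/200$,
\begin{equation}\label{pencil}
E_0=\mat{I_r&0\\0&-I_r}+\theta\mat{-K&T\\-T^T&0},\qquad A_0=\mat{\Lambda&0\\0&-\Lambda}.
\end{equation}
The matrix multiplying $\theta$ is skew-symmetric with absolute row sums at most $7$, so its spectral norm is at most $7$. Thus Section~\ref{key} applies. The construction takes polynomial time.

On vectors $(a,Za)$, the forms $\frac12(E_0+E_0^T)$, $A_0$ and $\frac12(E_0-E_0^T)$ have the matrices
\begin{equation}\label{forms}
I-Z^TZ,\qquad\Lambda-Z^T\Lambda Z,\qquad\theta\,(TZ-Z^TT^T-K).
\end{equation}
For $Z=\diag(Z_0,Z_1,Z_2,Z_3)$, the nontrivial blocks of the equation $TZ-Z^TT^T=K$ are, up to transposition,
\begin{equation}\label{eqs}
Z_1=Z_2=Z_3=Z_1^T,\qquad SZ_2=Z_2^TS,\qquad UZ_3=Z_2^TU,\qquad 3Z_0^T=F_+-FZ_1 .
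\end{equation}

\begin{theorem}\label{gap}
There is an absolute constant $\eta_0>0$ such that the following holds for all large $\nu$. If the formula is satisfiable, then the pair~\eqref{pencil} has a passive subspace of dimension $r$. If it is $\gamma$-unsatisfiable, then the pair has no $\eta_0$-passive subspace of dimension at least $(1-\eta_0)r$.
\end{theorem}

\begin{proof}
Given a satisfying assignment $H$, take $Z_1=Z_2=Z_3=H$ and $Z_0^T=(F_+-FH)/3$. Then~\eqref{eqs} holds and $Z^T\Lambda Z=\Lambda$. The rows of $Z_0^T$ have disjoint supports and norms below one, so $Z$ is a contraction. By~\eqref{forms}, its graph is passive.

Now let $\mathcal V$ be $\eta$-passive of dimension at least $(1-\eta)r$, where $1/\nu\le\eta\le1/2$. We construct an assignment that violates $O(\eta\nu)$ clauses. This proves the second claim for a small enough $\eta_0$. Write $X\approx X'$ if $\|X-X'\|_F^2=O(\eta N)$.

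\emph{Step 1: $\mathcal V$ is almost a graph.} Every $(a,b)\in\mathcal V$ has $|b|\le\chi|a|$, where $\chi=\sqrt{(1+\eta)/(1-\eta)}=1+O(\eta)$. So $\mathcal V=\{(a,\chi Za):a\in\mathcal U\}$ for a contraction $Z\in\R^{r,r}$ and a subspace $\mathcal U$ of codimension at most $\eta r$. Let $\Pi$ be the orthogonal projector onto $\mathcal U$, and let $Y=\Lambda-Z^T\Lambda Z$. By~\eqref{forms},
\[
\Pi Y\Pi\preceq O(\eta)I,\qquad \Pi(TZ-Z^TT^T-K)\Pi=O(\eta).
\]
If $X=O(1)$, then $X-\Pi X\Pi$ is $O(1)$ and has rank at most $2\eta r$. Consequently
\begin{equation}\label{traces}
\tr Y\le O(\eta N),\qquad \tr(\Lambda Y)\le O(\eta N),\qquad TZ-Z^TT^T\approx K .
\end{equation}

\emph{Step 2: $Z$ is almost block diagonal.} Since $Z$ is a contraction,
\[
\|\Lambda Z-Z\Lambda\|_F^2\le2\tr\Lambda^2-2\tr(\Lambda Z^T\Lambda Z)=2\tr(\Lambda Y).
\]
Block $(i,j)$ of $\Lambda Z-Z\Lambda$ is $i-j$ times that of $Z$. Hence $Z\approx\diag(Z_0,\dots,Z_3)$, where the contractions $Z_i$ are the diagonal blocks of $Z$. By~\eqref{traces}, the equations~\eqref{eqs} hold up to $\approx$, and so
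\begin{equation}\label{approx}
SZ_1\approx Z_1S,\qquad UZ_1\approx Z_1U,\qquad 3Z_0^T\approx F_+-FZ_1 .
\end{equation}
Moreover, $\tr Y=\tr(\Lambda(I-ZZ^T))$ and $I-ZZ^T\succeq0$. So block row $1$ of $Z$ has squared Frobenius norm at least $N-O(\eta N)$, and the same is then true of $Z_1$.

\emph{Step 3: $Z_1$ is almost an assignment.} For $q=\prod_vp_v$, the group $SL_2(\Z/q\Z)=\prod_vSL_2(\mathbb F_{p_v})$ permutes $\Omega$ and acts orthogonally on $\R^{N,N}$ by conjugation. By~\eqref{selberg} and~\eqref{approx}, $Z_1\approx\bar Z$, where the group average $\bar Z$ is a contraction. Each factor of the group is doubly transitive on its own line and fixes the other lines. Hence $\bar Z$ is constant on $\Omega_v\times\Omega_w$ for $v\ne w$, on the diagonal of $\Omega_v\times\Omega_v$, and on the rest of $\Omega_v\times\Omega_v$.

Let $H'$ be the diagonal part of $\bar Z$. Each of the $\nu^2$ blocks of $\bar Z-H'$ has spectral norm at most $2$. It is a multiple of an all-ones matrix, or of such a matrix minus the identity, so its squared Frobenius norm is at most $8$. As $\nu^2\le\eta N$, we get $Z_1\approx H'$.

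On $\Omega_v$, the value of $H'$ is the mean of the diagonal entries of $Z_1$. So $H'$ is orthogonal to $Z_1-H'$, and
\[
\|H'\|_F^2=\|Z_1\|_F^2-\|Z_1-H'\|_F^2\ge N-O(\eta N).
\]
Let $H$ be the assignment given by the signs of the diagonal of $H'$, with zero counted as positive. Since $(1-|z|)^2\le1-z^2$ on $[-1,1]$, we have $\|H-H'\|_F^2\le N-\|H'\|_F^2$. Thus $Z_1\approx H$.

\emph{Step 4: few clauses are violated.} We now have $3Z_0^T\approx F_+-FH$, and every row of $3Z_0^T$ has norm at most $3$. If $H$ violates $w$ clauses, then $w\nu^2(\sqrt{12}-3)^2=O(\eta N)$. Hence $w=O(\eta\nu)$.
\end{proof}

\section{Error bounds attainable in polynomial time}\label{bounds}

From now on, $(E_0,A_0)$ is the pair~\eqref{pencil}, so that $m=2r$. Fix a constant $\delta_0\in(0,1/8]$ for which the subspace in Lemma~\ref{sound} is $\eta_0$-passive.

\subsection{General systems}

\begin{theorem}\label{general}
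There is an absolute constant $c>0$ such that it is NP-hard to distinguish nonzero systems with $d_e(\Sigma)=0$ from those with $d(\Sigma)\ge c\|\Sigma\|$. This holds for systems with $m=2n/3$ and with entries in a fixed finite set. In particular, membership in the closure of $\mathbb S$, or of $\mathbb S_e$, is NP-hard.
\end{theorem}

\begin{proof}
Take $\Sigma=\Sigma_{r,0}$, for which $n=3r$ and $4r\le\|\Sigma\|^2\le30r$. If the formula is satisfiable, then $d_e(\Sigma)=0$ by Theorem~\ref{gap} and Lemma~\ref{complete}. Suppose that $\Sigma+\Delta\in\mathbb S$ with $\|\Delta\|^2\le\delta_0^2\eta_0r$. At most $\eta_0r$ singular values of $\hat\Delta$ exceed $\delta_0$, so Lemma~\ref{sound} gives an $\eta_0$-passive subspace of dimension at least $(1-\eta_0)r$. By Theorem~\ref{gap}, the formula is not $\gamma$-unsatisfiable. We can thus take $c=\delta_0\sqrt{\eta_0/30}$.
\end{proof}

The systems in this proof are singular. A small perturbation makes them satisfy the assumptions that are customary in passivity enforcement.

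\begin{corollary}\label{regular}
Consider systems that are asymptotically stable, controllable and observable, with $E$ invertible and $D+D^T\succ0$. For every fixed $k$, it is NP-hard to distinguish $d_e(\Sigma)\le2^{-n^k}\|\Sigma\|$ from $d(\Sigma)\ge\frac c2\|\Sigma\|$ within this class. Unless P${}={}$NP, no polynomial-time passivation algorithm has exponent $1/\mathrm{poly}(n)$ on this class.
\end{corollary}

\begin{proof}
Let $M_{ij}(s)$ be the $r\times r$ blocks of $sE_0-A_0$, so that $M_{12}=s\theta T$. With $t=2^{-n^k-n}$, replace $\Sigma_{r,0}$ by the system with $D=tI$ and
\[
sE-A=\mat{M_{11}&(s+t)(\theta T+tI)&0\\M_{21}&M_{22}&t(s+1)I\\t(s+1)I&0&0},\quad
B=\mat{I&0\\0&I\\0&tI},\quad C=\mat{I&0&tI\\0&I&0}.
\]
The relative change is $O(t)$, which gives the stated distances for large $n$. The matrix $\theta T+tI$ is invertible, because a rational eigenvalue of the integer matrix $T$ is an integer. So $\det(sE-A)$ is a nonzero multiple of $(s+1)^{2r}(s+t)^r$. Hence $E$ is invertible and the system is asymptotically stable.

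A nonzero left null vector of $[sE-A\ \ B]$ has the form $(0,-tw,w)$. The third block column forces $s=-1$, and the second then contradicts the invertibility of $M_{22}(-1)=I+\Lambda$. A nonzero common null vector of $sE-A$ and $C$ has the form $(-tw,0,w)$. The third block row forces $s=-1$, and the first then contradicts the invertibility of $M_{11}(-1)=\theta K-I-\Lambda$. This proves controllability and observability.

For the last claim, divide the system by $n$, so that its norm lies in $[1/n,1]$, and run the algorithm with $\varepsilon=2^{-n^k}$. If $k$ is large enough, the relative error of the output is below $c/2$ in the first case. In the second case it is at least $c/2$.
\end{proof}

\subsection{Standard systems}

When $E=I$ is fixed, an error bound does exist. As in~\cite{MV}, consider the shifted system $\Sigma(\sigma)=(I,A-\sigma I,B,C,D+\sigma I)$, and let $\sigma^*$ be the infimum of all $\sigma\ge0$ with $\Sigma(\sigma)\in\mathbb S_e$. The shift replaces $\mathcal M$ by $\mathcal M+\sigma I$ in~\eqref{kyp}, so $\Sigma(\sigma)\in\mathbb S_e$ for every $\sigma>\sigma^*$.

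\begin{theorem}\label{upper}
Every standard system with $\|\Sigma\|\le1$ satisfies $\sigma^*\le3\,d_e^s(\Sigma)^{1/(n+1)}$. The standard problem has a polynomial-time passivation algorithm with exponent $1/(n+1)$ and prefactor $4\sqrt{n+m}$.
\end{theorem}

\begin{proof}
Taking $X=I$ shows that $\sigma^*\le1$, so we may assume $d_e^s(\Sigma)<1$. Let $d_e^s(\Sigma)<e<1$. Choose a standard system in $\mathbb S_e$ within distance $e$ of $\Sigma$, with matrix $\mathcal M'$ and certificate $X$ in~\eqref{kyp}. Then $\|\mathcal M'\|_F\le2$. The matrix $Y=\diag(X^{1/2},I)$ has distinct eigenvalues $y_0>\dots>y_l$, with $l\le n$. We write matrices in blocks according to its eigenspaces.

Put $\rho=e^{-1/(n+1)}$, $w_0=1$ and $w_{i-1}/w_i=\min(\rho,y_{i-1}/y_i)$. Let $W$ be obtained from $Y$ by replacing each $y_i$ by $w_i$. The numbers $a_i=w_i/y_i$ are nondecreasing. The matrix with entries $\min(a_i^2,a_j^2)/(a_ia_j)$ is positive semidefinite, and so is the symmetric part of $Y\mathcal M'Y^{-1}$. By the Schur product theorem, the matrix $\mathcal N$ with blocks
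\[
\mathcal N_{ij}=\frac{\min(a_i^2,a_j^2)}{a_ia_j}\,\frac{y_i}{y_j}\,\mathcal M'_{ij}
=\min\Big(1,\frac{a_j^2}{a_i^2}\Big)\frac{w_i}{w_j}\,\mathcal M'_{ij}
\]
has a positive semidefinite symmetric part. It differs from $W\mathcal M'W^{-1}$ only where $a_i>a_j$. In that case $i>j$ and one of the ratios in between was lowered to $\rho$, so $w_i/w_j\le1/\rho$. Hence $\|W\mathcal M'W^{-1}-\mathcal N\|_F\le2/\rho$. The condition number of $W$ is at most $\rho^n$, so $\|W(\mathcal M-\mathcal M')W^{-1}\|_2\le\rho^ne=1/\rho$.

Thus $W(\mathcal M+\sigma I)W^{-1}$ has a positive definite symmetric part for $\sigma>3/\rho$. Being a function of $Y$, the matrix $W$ has the form $\diag(W_1,wI)$. So $W_1^2/w^2$ is a certificate for $\Sigma(\sigma)$. Letting $e$ decrease to $d_e^s(\Sigma)$ proves the inequality.

A standard system lies in $\mathbb S_e$ exactly when $A$ is Hurwitz, $D+D^T\succ0$, and its Hamiltonian matrix has no imaginary eigenvalue~\cite[Section~4]{MV}. This can be tested exactly in polynomial time, using characteristic polynomials and Sturm sequences. Bisection on $[0,2]$ finds $\sigma\le\sigma^*+\varepsilon$ with $\Sigma(\sigma)\in\mathbb S_e$. The error is $\sigma\sqrt{n+m}$.
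\end{proof}

\begin{remark}
The LMI-based initial points of~\cite[Section~5.3.2]{GS} have no such bound. For the scalar system $(1,-\frac12,1,-\varepsilon,0)$ we have $d_e^s\le\varepsilon$. The relaxation minimizes $\delta\ge0$ subject to $X+\delta\ge0$ and $\delta(X+\delta)\ge(X+\varepsilon)^2$. Its solution is $\delta=4\varepsilon/5$, $X=-3\varepsilon/5$. Whether $Q=X$ is kept or projected to zero, the initial PH form has state matrix $-RQ\ge0$. The initial error is therefore at least $\frac12$ for every $\varepsilon>0$.
\end{remark}

We now show that the exponent of Theorem~\ref{upper} is nearly optimal. The idea is to replace the zero block of $\Sigma_{r,0}$ by a long chain of integrators. At low frequencies the chain acts as the same singular block, and a tiny coupling to it produces a high-gain feedback. Such feedback is a classical way to confine a state to a subspace~\cite{YKU}.

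Fix a rational constant $t$ with $0<t\le\min(\delta_0/10,\theta)$. Then $E_t$ and $E_t^{-1}$ have spectral norm at most $2$. For parameters $L\ge3$, $0<\omega\le1/L$ and $\kappa\ge1$, put
\[
\tau=\frac{\omega}{\kappa(L+1)},\qquad\mu=\omega^{(L+1)/2},\qquad
g(s)=\frac{(s+\omega)^{L+1}-\omega^{L+1}}{s}=\sum_{j=0}^L\omega^j(s+\omega)^{L-j}.
\]
Let $A_g\in\R^{L,L}$ be the companion matrix of $g$, with ones on the superdiagonal and the negated coefficients in the last row. That row has norm $O(L\omega)$, and $e_1^T(sI-A_g)^{-1}e_L=1/g(s)$. Define the standard system
\[
\Phi=\left(I,\ \mat{\tau E_t^{-1}A_t&0\\0&A_g\otimes I_r},\ \mat{\tau E_t^{-1}\\0},\ \mat{I_m&0},\ tI\right),
\]
which has $n=(L+2)r$ states.

\begin{lemma}\label{gain}
Let $P,Q\in\R^{m,m}$ be invertible, and let $M_{11}(s)=sE_{11}-A_{11}$ be the leading $r\times r$ block of $PM_t(s)Q$. Suppose that $P^{\pm1}$, $Q^{\pm1}$, $E_{11}^{-1}$ and $M_{11}(s)^{-1}$ exist and have spectral norm at most $b$ for all $\re s\ge0$. If $\kappa$ is large enough in terms of $b$, then a perturbation of the state matrix of $\Phi$ of Frobenius norm $O(\mu\sqrt r)$ makes it asymptotically stable, with
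\[
G(\tau s)=Q\diag(M_{11}(s)^{-1},0)P+tI+O(1/\kappa)\qquad(\re s\ge0).
\]
The constants depend only on $b$. For rational data, the perturbation is computable in polynomial time.
\end{lemma}

\begin{proof}
Block elimination with pivot $E_{11}$ leaves the first $r$ rows of $P$ and the first $r$ columns of $Q$ unchanged, and keeps $P^{\pm1},Q^{\pm1}$ bounded. We may therefore assume $PE_tQ=\diag(E_{11},\Gamma)$, with $\Gamma^{\pm1}=O(1)$. Let $A_{ij}$ be the blocks of $PA_tQ$, and set
\[
Y_1=P^{-1}\mat{0\\\Gamma},\qquad Y_2=\mat{0&I_r}Q^{-1},\qquad
\Delta_A=\mu\mat{0&-E_t^{-1}Y_1(e_1^T\otimes I_r)\\(e_L\otimes I_r)Y_2&0}.
\]
Eliminating the states of the chain gives $G(\tau s)=(M_t(s)+h(s)Y_1Y_2)^{-1}+tI$, where $h(s)=\mu^2/(\tau g(\tau s))$. Moreover,
\[
P(M_t+hY_1Y_2)Q=\mat{M_{11}&-A_{12}\\-A_{21}&\psi^{-1}\Gamma-A_{22}},\qquad
\psi(s)=\frac1{s+h(s)}=\frac{\tau g(\tau s)}{(\tau s+\omega)^{L+1}}.
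\]
For $\re s\ge0$, the sum defining $g$ gives $|\psi|\le\tau(L+1)/\omega=1/\kappa$. The Schur complement of $M_{11}$ is $\psi^{-1}\Xi$, where
\[
\Xi=\Gamma-\psi\,(A_{22}+A_{21}M_{11}^{-1}A_{12})=\Gamma+O(1/\kappa).
\]
For large $\kappa$, the inverse of $\Xi$ is $O(1)$. The inverse of the Schur complement is then $O(1/\kappa)$, and the block inversion formula gives the claim on $G$. Finally, the characteristic polynomial of the perturbed state matrix, evaluated at $\tau s$, is a nonzero constant times
\[
g(\tau s)^r\psi^{-r}\det M_{11}\det\Xi=\tau^{-r}(\tau s+\omega)^{(L+1)r}\det M_{11}\det\Xi .
\]
This has no zero in $\re s\ge0$.
\end{proof}

\begin{theorem}\label{lower}
Fix $\beta\in(0,1)$ and an integer $k\ge1$. Given $\varepsilon\in(0,1)$ and a standard system with $\|\Sigma\|\le1$, it is NP-hard to distinguish
\[
d_e^s(\Sigma)\le\varepsilon\qquad\text{from}\qquad d^s(\Sigma)>2^{n^k}\varepsilon^{\,n^{\beta-1}} .
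\]
This holds for asymptotically stable systems with $D+D^T\succ0$ and $m\le n^\beta$. Unless P${}={}$NP, no polynomial-time passivation algorithm for standard systems has exponent $n^{\beta-1}$.
\end{theorem}

\begin{proof}
We take for $\kappa$ a large absolute integer, and assume that $L\omega$ is below a small absolute constant.

\emph{Satisfiable formulas.} Let $V$ be an orthonormal basis of the passive subspace of Theorem~\ref{gap}, and let $Q=P^T=[V\ W]$ be orthogonal. By~\eqref{accretive}, Lemma~\ref{gain} applies with $b=1/t$, and the Hermitian part of the resulting $G$ is at least $(t-O(1/\kappa))I\succ0$. Hence
\begin{equation}\label{yes}
d_e^s(\Phi)=O(\mu\sqrt r).
\end{equation}

\emph{$\gamma$-unsatisfiable formulas.} Suppose that a standard PR system lies within $\tau\delta_0/10$ of $\Phi$. Substitute $\tau s$ for $s$, and multiply the first $m$ state equations by $E_t/\tau$. This preserves positive realness. The result is a descriptor system within $\delta_0/5$ of
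\[
\Big(\diag(E_t,\tau I),\ \diag(A_t,A_g\otimes I_r),\ \mat{I_m&0}^T,\ \mat{I_m&0},\ tI\Big).
\]
Move the last $r$ equations to the position just after the first $m$. This turns the superdiagonal part of $A_g\otimes I_r$ into $\diag(0_r,I_\ell)$, where $\ell=(L-1)r$. We obtain a PR system $\Sigma_{r,\ell}+\Delta$ with
\[
\|\hat\Delta\|_2\le\delta_0/5+3t+\tau+O(L\omega)\le\delta_0 .
\]
Lemma~\ref{sound} with $\rho=0$ now contradicts Theorem~\ref{gap}. Hence
\begin{equation}\label{no}
d^s(\Phi)\ge\tau\delta_0/10 .
\end{equation}

\emph{Making the input stable.} Let $J\in\R^{r,r}$ reverse the order of the four blocks, so that $J^2=I$ and $J\Lambda J=3I-\Lambda$. Put
\[
\Theta=(I+\Lambda)(3I-2\Lambda)^{-1},\qquad P=\mat{I+\Theta&\Theta J\\I&J},\qquad Q=\mat{I&0\\J&I}.
\]
Both $P$ and $Q$ are Kronecker products of fixed invertible matrices with $I_N$. If $\theta$ and $t$ were zero, the leading block of $PM_tQ$ would be
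\[
(I+\Theta)(sI-\Lambda)-\Theta(sI-3I+\Lambda)=(s+1)I .
\]
The first $r$ rows of $P$ have spectral norm $\sqrt{13}$, the first $r$ columns of $Q$ have spectral norm $\sqrt2$, and $\sqrt{26}\,(7\theta+t)<1/4$. So $E_{11}$ and $-A_{11}$ are within $1/4$ of $I$, and $\|M_{11}(s)-(s+1)I\|_2\le|s+1|/2$ for $\re s\ge0$. Lemma~\ref{gain} therefore applies with an absolute $b$, whatever the formula. It gives, in polynomial time, an asymptotically stable system $\Phi'$ with $\|\Phi'-\Phi\|=O(\mu\sqrt r)$.

\emph{Parameters.} Fix an integer $j\ge2/\beta$ and take $L+2=r^{j-1}$. Then $n=r^j$ and $n^\beta\ge r^2\ge m$. Set $\omega=4^{-n^k}$ and $\varepsilon=\mu$, and obtain $\Sigma$ by dividing the matrices $A,B,C,D$ of $\Phi'$ by $n$. All data are rational and of polynomial length. As $\|\Phi'\|=O(\sqrt n)$, we have $\|\Sigma\|\le1$ for large $\nu$.

For a satisfiable formula,~\eqref{yes} gives $d_e^s(\Sigma)=O(\mu\sqrt r/n)\le\varepsilon$. For a $\gamma$-unsatisfiable one,~\eqref{no} and $\mu\le\omega^2$ give $d^s(\Sigma)\ge\omega/n^3$. Finally, $n^{\beta-1}(L+1)/2\ge n^\beta/(4r)\ge2$, so
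\[
2^{n^k}\varepsilon^{\,n^{\beta-1}}\le2^{n^k}\omega^2=2^{-n^k}\omega<\omega/n^3 .
\]
Since $m\le n$ and $k$ is arbitrary, the error of an algorithm with exponent $n^{\beta-1}$ would separate the two cases.
\end{proof}

\section{Conclusion and further research}

Unless P${}={}$NP, the recovery of almost passive systems observed in~\cite{GS} cannot hold in the worst case for any polynomial-time method. For standard systems the best exponent is $n^{-1+o(1)}$, and a diagonal shift attains it. Once $E$ may be perturbed, even systems at distance zero cannot always be passivated in polynomial time with a small constant relative error.

Three questions remain. The first is the best exponent for a fixed number of ports, where our reductions do not apply. The second is the best constant $c$ in Theorem~\ref{general}, which we have not tried to optimize. The third is whether good bounds hold with high probability for random perturbations of PH systems, such as those in the experiments of~\cite{GS}.

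\end{document}
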